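\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}

\title{The Approximation Ratio of Higher Order Reduced Rank Regression\\ with Gaussian Features and Arbitrary Responses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reduced Rank Regression (RRR) finds the best low rank linear model whatever the responses are. Higher Order Reduced Rank Regression (HORRR) uses instead homogeneous polynomials of degree $d$ whose coefficient tensor has multilinear rank $(k,r,\dots,r)$. This paper studies how close an efficient algorithm can come to the best semi-symmetric model of this kind, in expected squared loss, for fixed $d$, $m$ standard Gaussian features, and arbitrary responses with bounded second moment. For each integer $1\le j<d/2$ we give a polynomial time algorithm with approximation ratio $O(r^{2j-1})$ that uses $m^{\max\{1,d/2-j\}}r^{O(d)}$ samples, up to logarithmic factors. With a sample size nearly linear in $m$, the ratio is $O(r^{d-2})$ for odd $d\ge3$ and $O(r^{d-3})$ for even $d\ge4$. We prove statistical query lower bounds that match these two ratios up to a constant depending on $d$. The lower bounds match the entire tradeoff for $d\le6$, and match each of its exponents within a factor of three for all $d$.
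\end{abstract}

\section{Introduction}

A regression model is rarely an exact description of the data. One fits it in the hope that its best member predicts well, and so one wants a solver that competes with the best member without knowing how the responses were produced. \emph{Reduced Rank Regression} (RRR) has such a solver: a least squares fit followed by a truncated SVD is optimal for all responses \cite{Iz}.

Greenberg and Avron \cite{GA} introduced \emph{Higher Order Reduced Rank Regression} (HORRR), which predicts $k$ responses from $m$ features by homogeneous polynomials of degree $d$, with a coefficient tensor of multilinear rank $(k,r,\dots,r)$. A general polynomial of this degree has order $m^d$ coefficients, while a HORRR model has $O(kr^d+dmr)$ parameters. For $d=1$ they show, under a uniqueness assumption but with no model for the responses, that the optimal solution is the only stable point of their Riemannian solver. They leave the higher order case open. Behind this lies a question that does not depend on the solver. Can any efficient method compete with the best HORRR model, for arbitrary responses, from a number of samples that grows with $m$ as the number of parameters does?

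In this paper we answer this question for standard Gaussian features, with lower bounds in the statistical query model. We measure the \emph{approximation ratio}: the factor by which the expected squared loss may exceed that of the best semi-symmetric model of rank $r$, apart from an arbitrarily small additive error. The degree is fixed, and constants may depend on it. Our results are as follows.
\begin{itemize}
\item For each integer $1\le j<d/2$, a polynomial time spectral algorithm has ratio $O(r^{2j-1})$ from $m^{\max\{1,d/2-j\}}r^{O(d)}$ samples, up to logarithms. With $m^{d/2}r^{O(d)}$ samples the ratio is constant (Theorem~\ref{thm:upper}). The output has rank at most $r$. The ratio does not depend on $k$, on $m$, or on the conditioning of the core.
\item With nearly linearly many samples, this gives ratio $O(r^{d-2})$ for odd $d\ge3$ and $O(r^{d-3})$ for even $d\ge4$. Both are sharp. A statistical query algorithm that improves on them by more than a constant needs superpolynomially many queries, or the precision of $m^{3/2-o(1)}$ samples for odd $d$ and $m^{2-o(1)}$ samples for even $d$. This holds even if it may output any predictor (Theorem~\ref{thm:lower}).
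\item In the same sense, the ratio $r^{2j-1}$ cannot be improved below $m^{d/2-j+1-o(1)}$ samples when $j\le(d+7)/10$. For the remaining intermediate values of $j$, which exist only for $d\ge7$, we prove the weaker bound $\Omega(r^{(2j-1)/3})$.
\end{itemize}
For $d\le6$, which includes the degrees used in \cite{GA}, the bounds match throughout and give the following ratios.
\begin{center}
\begin{tabular}{c|ccccc}
samples & $m$ & $m^{3/2}$ & $m^2$ & $m^{5/2}$ & $m^3$\\\hline
$d=3$ & $r$ & $1$ & $1$ & $1$ & $1$\\
$d=4$ & $r$ & $r$ & $1$ & $1$ & $1$\\
$d=5$ & $r^3$ & $r$ & $r$ & $1$ & $1$\\
$d=6$ & $r^3$ & $r^3$ & $r$ & $r$ & $1$
\end{tabular}
\end{center}

Both bounds come from one extremal problem. Multiply the variance of the relevant directions that have not yet been found by a number $b$. The energy of the model that low order correlations miss is a nonnegative polynomial in $b$, with a high order zero at $b=0$. Gaussian data in $r$ dimensions explore only a window of width $r^{-1/2}$ around $b=1$. The squared norm of the residual reveals a new direction unless the polynomial is flat on this window. The upper bound limits how flat it can be. The lower bound builds a model that is this flat, by letting a change of scale rotate a complex phase.

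\subsection{Related Work}

\paragraph{Low Rank Tensor Regression.}
The truncated Higher Order SVD (HOSVD) approximates a given tensor within a factor that depends only on the order \cite{DDV}. Rabusseau and Kadri \cite{RK} prove a similar guarantee for linear regression with tensor responses. Our results show that in HORRR, a statistical query algorithm needs the precision of about $m^{d/2}$ samples to obtain a factor independent of the rank.

\paragraph{Polynomials of Few Directions.}
Chen and Meka \cite{CM} learn noiseless low rank polynomials of Gaussian features, homogeneous or not, from nearly linearly many samples. Their constant comes from a compactness argument and depends on $r$, $d$ and a non-degeneracy parameter. Damian, Lee and Bruna \cite{DLB} determine the dependence on $m$ for general Gaussian multi-index models of fixed rank. In both works the response depends on the features only through the hidden subspace. For homogeneous polynomials, the noiseless case of Theorem~\ref{thm:upper} replaces the constant of \cite{CM} by $r^{O(d)}$.

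\paragraph{Arbitrary Responses.}
Constant approximation ratios are known for single-index models with a known link \cite{WZDD}. The work closest to ours is that of Diakonikolas, Iakovidis, Kane and Ren \cite{DIKR}, which builds on \cite{DIKZ}; see \cite{DKM} for log-concave features. They show that robust learning of a Gaussian multi-index class is governed by low order conditional moments, and give an algorithm whose cost is exponential in the rank. To obtain a ratio for a particular class one must still find how much noise it takes to erase those moments. That is the question we address for HORRR.

\paragraph{Borrowed Techniques.}
Growing a subspace by conditional moments comes from \cite{CM,DIKZ,DIKR,DLB}. Taking powers of the response is used in \cite{LOSW}, and estimating the Gram matrix of an unfolding without its diagonal terms is used in \cite{DLB}. The calculation with principal angles follows \cite{BBP}, and our retraction uses active subspaces \cite{CDW}. The passage from matching moments to a query lower bound is standard \cite{FGRVX,DKS}. Making approximate matching exact by duality and hypercontractivity is in the spirit of \cite{DFTWW}. The main new ingredients are Lemma~\ref{lem:moment} and the constructions of Section~\ref{sec:lower}.

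\section{Preliminaries}

\subsection{Notations and Basic Definitions}

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_F$, $\|\cdot\|_{\op}$ for the Frobenius and operator norms. For a random vector $z$ we write $\|z\|_\nu=(\E|z|^\nu)^{1/\nu}$ and $\|z\|=\|z\|_2$. Throughout, $x\sim N(0,I_m)$, and a function $f$ is identified with the random vector $f(x)$. For a subspace $V$, the orthogonal projector is $P_V$, and $\E_V$ is conditional expectation given $P_Vx$. The letters $C$ and $c$ denote positive constants that depend only on $d$ and may change between occurrences. The constant implied in $r^{O(d)}$ is absolute.

A polynomial map $f:\R^m\to\R^k$ has \emph{rank} at most $r$ if $f=f\circ P_S$ for some subspace $S$ of dimension $r$. We denote by $\cH_r$ the set of maps of rank at most $r$ whose entries are homogeneous polynomials of degree $d$.

\subsection{Polynomials of Gaussian Variables}

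We use standard facts on Hermite expansions \cite{Ja}. If $g$ is a polynomial of degree at most $t$ with values in a Euclidean space, hypercontractivity states that
\begin{equation}\label{eq:hyper}
\|g\|_\nu\le(\nu-1)^{t/2}\|g\|\qquad(\nu\ge2).
\end{equation}
If $g$ has degree at most $d$ and Jacobian $Dg$, then comparing Hermite coefficients gives
\begin{equation}\label{eq:poincare}
\|g-\E_Vg\|^2\le\E\|Dg\,P_{V^\perp}\|_F^2\le d\,\|g-\E_Vg\|^2 .
\end{equation}
For a standard Gaussian vector $w$ with density $\varphi$, the normalized Hermite tensor is $H_t(w)=(-1)^t\nabla^t\varphi(w)/(\sqrt{t!}\,\varphi(w))$. It satisfies $\|\langle H_t,B\rangle\|\le\|B\|_F$ for every tensor $B$. The part of $g$ of Hermite degree $t$ has norm $\|\E[H_t\otimes g]\|_F$, which equals $\|\E\nabla^tg\|_F/\sqrt{t!}$ when $g$ is a polynomial.

We also need to move a polynomial from one subspace toward another. Let $h\in\cH_s$ depend on a subspace $S$ of dimension $s$, and let $V$ be any subspace. There is an orthonormal basis of $S$ of the form
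\begin{equation}\label{eq:angles}
u_i=\cos\theta_i\,v_i+\sin\theta_i\,w_i,\qquad v_i\in V,\quad w_i\in V^\perp,\quad\theta_i\in[0,\pi/2],
\end{equation}
where the $v_i$ and $w_i$ with nonzero coefficients are orthonormal. If $\dim V\ge s$, we choose all $s$ vectors $v_i$ orthonormal. Write $h$ as a polynomial in $u_1^\T x,\dots,u_s^\T x$. For a set $I$ of indices, let $h_I\in\cH_s$ be obtained by replacing $u_i$ with $v_i$ for each $i\in I$.

\begin{lem}\label{lem:rotate}
(i) If $\sin\theta_i\le\delta<1$ for all $i\in I$, then $\|h_I\|=\|h\|$ and $\|h-h_I\|\le\sqrt{2d}\,\delta\|h\|$.
(ii) If $\dim V\ge s$ and $I=\{1,\dots,s\}$, then $\|h-h_I\|\le\sqrt2\,\|h-\E_Vh\|$.
\end{lem}

\begin{proof}
The new family of vectors is orthonormal. Its matrix of inner products with the old family is diagonal, with entries $\lambda_i=\cos\theta_i$ for $i\in I$ and $\lambda_i=1$ otherwise. In terms of the Hermite coefficients of $h$,
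\[
\|h-h_I\|^2=2\sum_{|\alpha|\le d}|\hat h_\alpha|^2(1-\lambda^\alpha).
\]
In case (i) we have $1-\lambda^\alpha\le d\delta^2$. In case (ii) we have $\|h-\E_Vh\|^2=\sum_\alpha|\hat h_\alpha|^2(1-\lambda^{2\alpha})$, and $\lambda^{2\alpha}\le\lambda^\alpha$.
\end{proof}

\subsection{Statistical Queries}

A \emph{statistical query} (SQ) algorithm \cite{Ke} does not see samples. It adaptively chooses functions $\phi(x,y)$ with values in $[-1,1]$, and for each receives some number within a \emph{tolerance} $\tau$ of $\E\phi(x,y)$. It may be randomized, and its other computations are unrestricted. As usual, we compare tolerance $\tau$ with a sample size of $\tau^{-2}$. Our algorithm uses samples directly, so we also give a lower bound stated in terms of samples (Remark~\ref{rem:lowdeg}).

\section{Approximate HORRR: Problem Statement}

We are given independent copies of a pair $(x,y)\in\R^m\times\R^k$. We call the distribution \emph{admissible} if $x\sim N(0,I_m)$ and $\|y\|\le1$. Nothing is assumed about the dependence of $y$ on $x$. We take $d\ge2$ and $2r\le m$, and define
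\[
\opt_r=\min_{f\in\cH_r}\|y-f\|^2 .
\]
For a fixed subspace the best fit is an orthogonal projection of $y$, and it varies continuously with the subspace. Hence the minimum is attained at some $f^\star$ with $\|f^\star\|\le1$. An algorithm has \emph{ratio} $\alpha$ if, for every admissible distribution and every $\epsilon\in(0,1)$, it returns with probability at least $0.9$ a predictor $\hat f$ with
\[
\|y-\hat f\|^2\le\alpha\,\opt_r+\epsilon .
\]

\paragraph{Relation to the Tucker Formulation.}
The members of $\cH_r$ are the maps $x\mapsto\mathcal Wx$ of \cite{GA} for which $\mathcal W$ is semi-symmetric (symmetric in its $d$ feature modes) and has multilinear rank at most $(k,r,\dots,r)$. Thus $\opt_r$ is the population value of semi-symmetric HORRR without a ridge term. If the $d$ feature factors are allowed to differ, the resulting class lies between $\cH_r$ and $\cH_{dr}$. Our lower bounds therefore apply to that class as they stand. Running our algorithm with rank $dr$ competes with it at the same ratio, up to a constant.

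\paragraph{The Tradeoff Parameter.}
Let $J=\lfloor(d-1)/2\rfloor$. For an integer $0\le j\le J$, fixed from now on, put
\[
\ell=\max\{2,\,d-2j\},\qquad e=\max\{0,\,2j-1\}.
\]
The algorithm will use moments of order at most $\ell$ in the unexplored directions, and will have ratio $Cr^e$.

\section{Solving HORRR using Moments of the Residual}

\subsection{A Moment Inequality}

Let $V$ be the subspace found so far, and let $v$ and $w$ be the components of $x$ in $V$ and $V^\perp$. Let $\Pi_V$ be the orthogonal projection, applied to each coordinate of a random vector, onto the span of the Hermite products that have degree at most $2d$ in $v$ and degree between $1$ and $\ell$ in $w$. The following lemma says that if $V$ misses part of a model $h$, then this is visible in the low order moments of $h$ or of $|h|^2$.

\begin{lem}\label{lem:moment}
Let $h\in\cH_s$ with $\|h\|\le1$, and put $\sigma=\|\Pi_V(h,|h|^2)\|$. Then
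\[
\|h-\E_Vh\|^2\le Cs^{e/2}\sigma .
\]
\end{lem}

\begin{proof}
If $j=0$, then $h-\E_Vh=\Pi_Vh$ has norm at most $\min\{1,\sigma\}$ and we are done. Let $j\ge1$. The map $h$ depends on at most $s$ directions of $v$ and at most $s$ directions of $w$. Neither side of the inequality changes if we add or remove variables on which $h$ does not depend, so we may take $v,w\in\R^s$.

For $a,b>0$, let $\Gamma_t(a,b)$ be the squared norm of the part of $h(\sqrt a\,v,\sqrt b\,w)$ that has Hermite degree $t$ in $w$:
\[
\Gamma_t(a,b)=\frac{b^t}{t!}\,\E_v\big\|\E_w(\nabla_w^th)(\sqrt a\,v,\sqrt b\,w)\big\|_F^2 .
\]
Here $\E_v$ and $\E_w$ integrate over one of the two variables. Odd Gaussian moments vanish, so $\Gamma_t$ is a polynomial in $(a,b)$. It is homogeneous of degree $d$, nonnegative for $a,b>0$, and divisible by $b^t$. Define
\[
M=\sum_{t=0}^d\Gamma_t,\qquad F(b)=\sum_{t>d-2j}\Gamma_t(1,b).
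\]
We have $\sum_{t=1}^{d-2j}\Gamma_t(1,1)\le\min\{1,\sigma^2\}\le\sigma$. Hence $\|h-\E_Vh\|^2\le\sigma+F(1)$, and it remains to bound $F(1)$.

\emph{Step 1: $F$ is nearly flat on $\mathcal I=[1,1+1/(2\sqrt s)]$.} Let $b\in\mathcal I$ and $a=1/b$. The density of $N(0,aI_s)$ relative to $N(0,I_s)$ has second moment $(1-(1-a)^2)^{-s/2}\le2$. By Cauchy--Schwarz and \eqref{eq:hyper}, every polynomial map $g$ of degree at most $2d$ satisfies
\begin{equation}\label{eq:window}
\|g(\sqrt a\,v)\|\le C\|g(v)\| .
\end{equation}
The function $\chi=(|w|^2-s)/\sqrt{2s}$ has norm one and Hermite degree $2\le\ell$. So $g_1=\E_w[h\chi]$ and $g_2=\E_w[|h|^2\chi]$ have norm at most $\sigma$, while $g_0=\E_wh$ has norm at most one. Differentiating the Gaussian density with respect to its variance gives
\[
\partial_bM(a,1)=\sqrt{s/2}\;\E\,g_2(\sqrt a\,v),\qquad
\partial_b\Gamma_0(a,1)=\sqrt{2s}\;\E\langle g_0(\sqrt a\,v),g_1(\sqrt a\,v)\rangle .
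\]
By \eqref{eq:window}, both are at most $C\sqrt s\,\sigma$ in absolute value. By homogeneity the same holds for $\partial_bM(1,b)$ and $\partial_b\Gamma_0(1,b)$.

For $1\le t\le d-2j$, \eqref{eq:window} gives $0\le\Gamma_t(1,b)=b^d\,\Gamma_t(a,1)\le C\,\Gamma_t(1,1)\le C\sigma$. By Markov's inequality for polynomials, a polynomial of degree at most $d$ that is bounded by $B$ on $\mathcal I$ has $i$th derivative bounded by $Cs^{i/2}B$ there. Hence $|\partial_b\Gamma_t(1,b)|\le C\sqrt s\,\sigma$. Since $F(b)=M(1,b)-\sum_{t=0}^{d-2j}\Gamma_t(1,b)$, we conclude that $|F'|\le C\sqrt s\,\sigma$ on $\mathcal I$.

\emph{Step 2: extrapolation to $b=0$.} The polynomial $F$ has degree at most $d$ and is divisible by $b^{d-2j+1}$. Therefore
\[
F'(b)=b^{d-2j}\sum_{i=0}^{2j-1}G_i\,(b-1)^i .
\]
The sum is bounded by $C\sqrt s\,\sigma$ on $\mathcal I$, so Markov's inequality gives $|G_i|\le Cs^{(i+1)/2}\sigma$. Also $G_{2j-1}\ge0$, because it is $d$ times the coefficient of $b^d$ in $F$, and $F\ge0$ on $(0,\infty)$. As $2j-1$ is odd, the last term of the sum is nonpositive on $[0,1]$. Thus
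\[
F(1)=\int_0^1F'(b)\,db\le\sum_{i=0}^{2j-2}|G_i|\le Cs^{(2j-1)/2}\sigma .\qedhere
\]
\end{proof}

\subsection{Growing the Subspace}

We now turn the inequality into a procedure that approximates a model to constant accuracy. Put
\[
s=2r,\qquad\beta=\frac1{16\sqrt d},\qquad\delta=c_0s^{-e/2},\qquad K=\lceil4s\log(2/\delta^2)\rceil,
\]
where $c_0>0$ is sufficiently small in terms of $d$. Given $V$, let $\phi(v)$ be the vector of the orthonormal Hermite polynomials $\phi_\alpha(v)$ with $|\alpha|\le2d$. For a random vector $z$, let
\[
T_V(z)=[\,T_1\ \cdots\ T_\ell\,],\qquad T_t=\big(\E[H_t(w)\otimes\phi(v)\otimes z]\big)_{(1)},
\]
where the subscript denotes the mode-1 unfolding. The columns of this matrix lie in $V^\perp$, and $\|T_V(z)\|_F=\|\Pi_Vz\|$.

\paragraph{Procedure \textsc{Fit}.}
Each batch below consists of $n_0$ fresh samples.
\begin{enumerate}
\item Let $\tilde y$ be the projection of $y$ onto the ball of radius $1/\delta$, and let $z=(\tilde y,|\tilde y|^2)$. Set $V=\{0\}$.
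\item Repeat $K$ times. From two batches, form two empirical versions $\hat T,\hat T'$ of $T_V(z)$. Add to $V$ the eigenvectors for the $s$ largest eigenvalues of $\hat A=\frac12(\hat T\hat T'^\T+\hat T'\hat T^\T)$, viewed as an operator on $V^\perp$. If $\dim V^\perp\le s$, add all of $V^\perp$.
\item Return $g=\sum_{|\alpha|\le d}\hat g_\alpha\phi_\alpha(v)$, where $\hat g_\alpha$ is the average of $\tilde y\,\phi_\alpha(v)$ over one more batch.
\end{enumerate}
We always have $\dim V\le sK\le Cr^3$, so $\phi$ has at most $D=Cr^{6d}$ entries.

\begin{lem}\label{lem:fit}
For $\eta\in(0,1)$ there is a batch size $n_0\le Cm^{\ell/2}r^{O(d)}\eta^{-1}\log^C(mk/\eta)$ with the following property. If $h\in\cH_s$, $\|h\|\le1$ and $\|y-h\|\le\delta$, then with probability at least $1-\eta$ the output of \textsc{Fit} satisfies $\|g-h\|\le2\beta$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:estimate} in the appendix and Markov's inequality, we can choose $n_0$ so that, with probability at least $1-\eta/2$, every round satisfies
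\begin{equation}\label{eq:est}
\|\hat A-T_V(z)T_V(z)^\T\|_{\op}\le\delta^2/s .
\end{equation}
We work on this event. Projection onto a ball is a contraction, and $(|h|-1/\delta)_+\le\delta|h|^2$. Hence $\|\tilde y-h\|\le C\delta$.

\emph{Signal and noise.} Consider a round that starts with $\|h-\E_Vh\|\ge\beta$. Using \eqref{eq:angles}, let
\[
I=\{i:\sin\theta_i\le\delta\},\qquad W=\operatorname{span}\{w_i:i\notin I\},\qquad z'=(h_I,|h_I|^2).
\]
The vector $z'$ depends on $w$ only through $P_Ww$, so the columns of $T_V(z')$ lie in $W$. By Lemma~\ref{lem:rotate}(i), $\|h_I-\E_Vh_I\|\ge\beta/2$. Lemma~\ref{lem:moment} then gives $\sigma':=\|T_V(z')\|_F\ge cs^{-e/2}$.

The error $\xi=\tilde y-h_I$ has $\|\xi\|\le C\delta$ and $\|\xi\|_4\le C/\delta$. By H\"older's inequality,
\[
\big\||\tilde y|^2-|h_I|^2\big\|_{8/7}\le2\|\xi\|\,\|h_I\|_{8/3}+\|\xi\|^{3/2}\|\xi\|_4^{1/2}\le C\delta .
\]
The range of $\Pi_V$ consists of polynomials of degree at most $3d$. By \eqref{eq:hyper} and duality, $\Pi_V$ has norm at most $C$ from $L^{8/7}$ to $L^2$. Hence $\|T_V(z)-T_V(z')\|_F\le C\delta$. None of these constants depends on $c_0$. For small $c_0$ we therefore have
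\[
\|T_V(z)-T_V(z')\|_F\le\sigma'/10,\qquad\delta\le\sigma'/10 .
\]

\emph{A useful direction.} Let $\hat P$ project onto the directions added in this round. Compare their span with a subspace of $V^\perp$ of the same dimension that contains $W$. By the choice of $\hat P$ and \eqref{eq:est},
\[
\|\hat PT_V(z)\|_F^2\ge\|P_WT_V(z)\|_F^2-2\delta^2\ge0.79\,\sigma'^2 .
\]
It follows that $\|\hat PT_V(z')\|_F\ge0.78\,\sigma'$, and so $\|\hat PP_W\|_{\op}\ge0.78$. Thus the added subspace contains a unit vector $u\perp V$ with $|P_Wu|^2\ge1/2$.

\emph{Progress.} Let $U=[u_1\cdots u_s]$, and consider $\det(U^\T P_{V^\perp}U+\delta^2I_s)$. This number does not depend on the choice of orthonormal basis of $S$, and it lies between $\delta^{2s}$ and $2^s$. Adding $u$ to $V$ multiplies it by
\[
1-\sum_{i}\frac{\sin^2\theta_i}{\sin^2\theta_i+\delta^2}\,(u^\T w_i)^2\le1-\frac12|P_Wu|^2\le\frac34 ,
\]
and adding further vectors cannot increase it. Since $2^s(3/4)^K<\delta^{2s}$, some round starts with $\|h-\E_Vh\|<\beta$. This remains true as $V$ grows.

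\emph{The fit.} Given the final $V$, the mean of $g$ is the projection of $\tilde y$ onto the polynomials of degree at most $d$ in $v$. It is within $C\delta\le\beta/2$ of $\E_Vh$. The expected squared distance of $g$ from its mean is at most $D/(\delta^2n_0)$. For $n_0$ of the stated size, that distance is at most $\beta/2$ with probability at least $1-\eta/2$.
\end{proof}

\subsection{Retraction and Recoring}

The output of \textsc{Fit} need not be homogeneous or have rank $r$. The following operation returns to $\cH_r$ and loses only a constant. For a polynomial map $g$ of degree at most $d$, let $\hat S$ be the span of $r$ leading eigenvectors of $\E[Dg^\T Dg]$. Let $\mathcal R(g)$ be the orthogonal projection of $g$ onto the homogeneous maps of degree $d$ that depend only on $P_{\hat S}x$. The first step plays the role of HOSVD, and the second is a population version of the recoring step of \cite{GA}.

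\begin{lem}\label{lem:retract}
For every $f\in\cH_r$ we have $\|\mathcal R(g)-f\|\le4\sqrt d\,\|g-f\|$.
\end{lem}

\begin{proof}
Let $f$ depend on the subspace $S$ of dimension $r$. By \eqref{eq:poincare} and the choice of $\hat S$,
\[
\|g-\E_{\hat S}g\|^2\le\E\|Dg\,P_{\hat S^\perp}\|_F^2\le\E\|Dg\,P_{S^\perp}\|_F^2\le d\,\|g-f\|^2 .
\]
Hence $\|f-\E_{\hat S}f\|\le(1+\sqrt d)\|g-f\|$. By Lemma~\ref{lem:rotate}(ii), $f$ is within $\sqrt2(1+\sqrt d)\|g-f\|$ of the linear space onto which we project. The projections of $f$ and $g$ differ by at most $\|g-f\|$, and $1+\sqrt2(1+\sqrt d)\le4\sqrt d$.
\end{proof}

\subsection{The Full Algorithm}

Start from $f_0=0$. At stage $i=0,1,\dots$, run \textsc{Fit} with the response $2^i(y-f_i(x))$ to obtain $g_i$, and form the candidate $\mathcal R(f_i+2^{-i}g_i)$. If it is within distance $2^{1-i}$ of $f_i$, take it as $f_{i+1}$. Otherwise set $f_{i+1}=f_i$. The algorithm does not need to know $\opt_r$. We count operations in real arithmetic, with cubic cost for a symmetric eigendecomposition.

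\begin{thm}\label{thm:upper}
Let $d\ge2$, $2r\le m$, $0\le j\le J$ and $\epsilon\in(0,1)$. For every admissible distribution, the algorithm uses
\[
n\le C\,m^{\max\{1,\,d/2-j\}}\,r^{O(d)}\log^C(mk/\epsilon)
\]
samples and returns $\hat f\in\cH_r$ such that, with probability at least $0.9$,
\[
\|y-\hat f\|^2\le C\,r^{\max\{0,\,2j-1\}}\,\opt_r+\epsilon .
\]
Its running time is polynomial in $n$ and $k$, with an absolute exponent.
\end{thm}

\begin{proof}
Run $L=\lceil\log_2(2/\epsilon)\rceil$ stages with $\eta=1/(10L)$, and return $f_L$. Suppose that
\[
\|f^\star-f_i\|\le2^{-i}\qquad\text{and}\qquad2^{-i}\ge\sqrt{\opt_r}/\delta .
\]
Then Lemma~\ref{lem:fit} applies at stage $i$ with $h=2^i(f^\star-f_i)\in\cH_{2r}$. If \textsc{Fit} succeeds, Lemma~\ref{lem:retract} places the candidate within $4\sqrt d\cdot2\beta\cdot2^{-i}=2^{-i-1}$ of $f^\star$. In particular the candidate is accepted.

Let $i_*$ be the first index with $2^{-i_*}<\sqrt{\opt_r}/\delta$, or $\infty$ if there is none. By induction, with probability at least $0.9$ we have $\|f^\star-f_i\|\le2^{-i}$ for all $i\le\min\{i_*,L\}$. From stage $i_*$ on, the acceptance rule limits the total movement to $4\cdot2^{-i_*}$. Therefore $\|f^\star-f_L\|\le\max\{2^{-L},5\sqrt{\opt_r}/\delta\}$, and
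\[
\|y-f_L\|^2\le(2+50\delta^{-2})\,\opt_r+\epsilon .
\]
Since $\delta^{-2}\le Cr^e$, this is the claimed bound.

The number of samples is $n=L(2K+1)n_0$. We may take $n_0\ge Dm^{\ell/2}$, so that each moment tensor has at most $Ckn^2$ entries. The retraction and the acceptance test require only Gaussian moments of known polynomials in at most $Cr^3$ variables, which take $kr^{O(d)}$ operations up to a constant. This gives the running time.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

We now construct responses that are very close to a member of $\cH_r$, yet carry no information on the low order moments of half of its variables. We treat the direction of these variables first and their length second. In this section $3\le q\le p\le d$, and $N$ is sufficiently large in terms of $d$. We identify $\C^N$ with $\R^{2N}$.

\subsection{Hiding the Direction}

\begin{lem}\label{lem:angular}
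Let $\omega$ be uniform on the unit sphere of $\C^N$. There are a holomorphic homogeneous polynomial $h$ of degree $p$ with $1/2\le\|h(\omega)\|^2\le2$, and a complex random variable $\zeta$ jointly distributed with $\omega$, such that:
\begin{enumerate}
\item[(a)] $\E[\psi(\omega)\mid\zeta]=\E\psi(\omega)$ for every polynomial $\psi$ on $\R^{2N}$ of degree less than $q$;
\item[(b)] the law of $\zeta$ is invariant under rotations of $\C$;
\item[(c)] $\|\zeta-h(\omega)\|^2\le CN^{-(2p-q+1)/4}$.
\end{enumerate}
If $p=q\le4$, one can take $\zeta=h(\omega)$.
\end{lem}

\begin{proof}
\emph{The case $p=q\le4$.} Let $h$ be $\sum_i\omega_i^q$, normalized, and let $\zeta=h(\omega)$. Multiplying $\omega$ by a scalar of modulus one proves (b). The value of $h$ is unchanged when we permute the coordinates or multiply one of them by a $q$th root of unity. So in (a) we may replace $\psi$ by its average over these symmetries. A monomial $\omega^\alpha\bar\omega^{\alpha'}$ of degree less than $q$ averages to zero unless $\alpha=\alpha'$. Since $q\le4$, only $1$ and the $|\omega_i|^2$ remain, and these average to constants.

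\emph{The general case: choosing $h$.} Let $t=\lfloor(q-1)/2\rfloor$. Let $\mathcal P$ be the space of real valued functions on the sphere that are linear combinations of the monomials with $|\alpha|=|\alpha'|=t$. Since $|\omega|=1$, it also contains the real and imaginary parts of those with $|\alpha|=|\alpha'|<t$. Let $\Phi(\omega)$ be the vector of an orthonormal basis of its mean zero elements. This vector has at most $N^{q-1}$ entries.

Take $h(\omega)=\sum G_{i_1\dots i_p}\omega_{i_1}\cdots\omega_{i_p}$, with independent standard complex Gaussian coefficients. For each fixed $\omega$, the value $h(\omega)$ is a standard complex Gaussian. For $l=0,1,\dots$ put $a_l=lN^{-p}$, let $\mathbf 1_l(\omega)$ be the indicator of $a_l\le|h(\omega)|<a_{l+1}$, and define
\[
\pi_l=\E_G\mathbf 1_l(\omega),\qquad\mu_l=\E_\omega[\mathbf 1_l(\omega)\Phi(\omega)].
\]
The number $\pi_l$ does not depend on $\omega$. If $\omega'$ is an independent copy of $\omega$, then, as $\E\Phi=0$,
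\begin{equation}\label{eq:second}
\E_G\sum_l\frac{|\mu_l|^2}{\pi_l}=\E_{\omega,\omega'}\Big[\langle\Phi(\omega),\Phi(\omega')\rangle\sum_l\frac{\operatorname{Cov}_G(\mathbf 1_l(\omega),\mathbf 1_l(\omega'))}{\pi_l}\Big].
\end{equation}
Let $B=|\langle\omega,\omega'\rangle|^2$, which has the $\mathrm{Beta}(1,N-1)$ law. The correlation of $h(\omega)$ and $h(\omega')$ has squared modulus $B^p$. By the Hille--Hardy formula \cite{Sz}, the orthonormal Laguerre polynomials satisfy $\E_G[L_i(|h(\omega)|^2)L_{i'}(|h(\omega')|^2)]=\delta_{ii'}B^{pi}$. The inner sum in \eqref{eq:second} therefore equals
\[
\sum_{i\ge1}B^{pi}\sum_l\frac{(\E_G[\mathbf 1_lL_i])^2}{\pi_l}.
\]
By Bessel's inequality each sum over $l$ is at most one, so the total lies between $0$ and $B^p/(1-B)$. The latter has $L^2$ norm at most $CN^{-p}$, while $\E\langle\Phi(\omega),\Phi(\omega')\rangle^2\le N^{q-1}$. Hence \eqref{eq:second} is at most $CN^{(q-1)/2-p}$.

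The variable $\E_\omega|h|^2$ has mean one and variance $\E B^p\le CN^{-p}$. So we can fix $G$ such that $\E_\omega|h|^2\in[1/2,2]$ and $\sum_l|\mu_l|^2/\pi_l\le CN^{(q-1)/2-p}$. Since $\sum_l\pi_l(1+a_l^2)^2\le C$, Cauchy--Schwarz gives
\begin{equation}\label{eq:mismatch}
\sum_l(1+a_l^2)|\mu_l|\le CN^{-(2p-q+1)/4}.
\end{equation}

\emph{The general case: making the moments exact.} The members of $\mathcal P$ are restrictions of homogeneous polynomials of degree $2t$. By \eqref{eq:hyper} and polar coordinates they satisfy $\|\psi\|_4\le C\|\psi\|$ on the sphere, and hence $\|\psi\|\le C\|\psi\|_1$. The functional $\langle u,\Phi\rangle\mapsto\langle u,\mu_l\rangle$ thus has norm at most $C_1|\mu_l|$ with respect to $L^1$, where $C_1$ depends only on $d$. By the Hahn--Banach theorem there is a real function $\varphi_l$ with
\[
|\varphi_l|\le C_1|\mu_l|,\qquad\E[\varphi_l\Phi]=\mu_l .
\]
By averaging, we may assume that $\varphi_l$ depends only on the complex line through $\omega$.

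Put $Z=1+2C_1\sum_l|\mu_l|$. Given $\omega$, draw a modulus $R$ equal to $a_l$ with probability
\[
\big(\mathbf 1_l(\omega)-\varphi_l(\omega)+C_1|\mu_l|\big)/Z .
\]
These numbers are nonnegative, and their sum lies in $[1/Z,1]$. With the remaining probability set $R=0$. Each of these probabilities, as a function of $\omega$, is orthogonal to $\Phi$. Hence $\E[\psi\mid R]=\E\psi$ for all $\psi\in\mathcal P$. Moreover,
\[
\E(R-|h|)^2\le N^{-2p}+2C_1\sum_l|\mu_l|\,\E(a_l-|h|)^2+(Z-1)\,\E|h|^2 .
\]
Let $\zeta=R\,h(\omega)/|h(\omega)|$. The last display and \eqref{eq:mismatch} prove (c). Given $R$ and the complex line through $\omega$, the phase of $h(\omega)$ is uniform. This proves (b), and it proves (a) for the monomials with $|\alpha|=|\alpha'|$. Finally, multiplying $\omega$ by a primitive $p$th root of unity preserves its joint law with $\zeta$. It multiplies every other monomial of degree less than $q\le p$ by a number different from one, so these monomials have conditional mean zero.
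\end{proof}

\subsection{Hiding the Length}

Let $v,w\in\R^{2N}$ be independent standard Gaussian vectors. The size of $h(w)$ reveals $|w|$. We spend the remaining $d-p$ degrees on a complex factor whose modulus cancels this dependence to order $d-p+1$. The phase of the factor depends on $|w|$, but it is invisible by Lemma~\ref{lem:angular}(b).

\begin{prop}\label{prop:hidden}
Suppose that $d-p$ is even. There are a real homogeneous polynomial $f(v,w)$ of degree $d$ and a real random variable $y$ with finitely many values such that $\|f\|=1/2$, $\E[f\mid v]=0$,
\begin{equation}\label{eq:hidden}
\E[\psi(w)\mid v,y]=\E\psi(w)\quad\text{for every polynomial $\psi$ of degree less than $q$},
\end{equation}
and
\[
\|y-f\|^2\le C\big(N^{-(d-p+1)}+N^{-(2p-q+1)/4}\big).
\]
If $p=q\le4$, the second term can be omitted.
\end{prop}

\begin{proof}
Write $d-p=2i$, and let
\[
P(u)=\sum_{l=0}^{2i}\binom{p+l-1}{l}(1-u)^l
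\]
be the Taylor polynomial of $u^{-p}$ at $u=1$. It is positive on $\R$. For $u\le1$ this is clear. For $u>1$ the Lagrange remainder has the sign of $(1-u)^{2i+1}$, so $P(u)>u^{-p}$. The roots of $P$ thus come in conjugate pairs, and $P=|Q|^2$ on $\R$ for a complex polynomial $Q$ of degree $i$.

Put $a=|v|^2/(2N)$, $b=|w|^2/(2N)$ and $\omega=w/|w|$. Take $h$ and $\zeta$ from Lemma~\ref{lem:angular}, with $(\omega,\zeta)$ independent of $(v,b)$. Write
\[
a^iQ(b/a)\,b^{p/2}=\rho\,\vartheta,\qquad\rho>0,\quad|\vartheta|=1,
\]
and define
\[
f=\operatorname{Re}\big[a^iQ(b/a)\,h(w/\sqrt{2N})\big]=\operatorname{Re}[\rho\,\vartheta\,h(\omega)],\qquad y=\operatorname{Re}[a^{d/2}\vartheta\,\zeta].
\]
The first expression shows that $f$ is a homogeneous polynomial of degree $2i+p=d$. The second shows that $\E[f\mid v]=0$.

The polynomial $u^pP(u)-1$ has degree $d$ and vanishes to order $2i+1$ at $u=1$. Therefore
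\[
\rho^2=a^d(b/a)^pP(b/a)=a^d+(a-b)^{2i+1}S(a,b)
\]
for a polynomial $S$ that depends only on $d$ and $p$. Hence $|\rho-a^{d/2}|\le a^{-d/2}|a-b|^{2i+1}|S(a,b)|$. For large $N$, moments of any fixed order of $a$, $1/a$, $b$ and $\sqrt N(a-b)$ are bounded. It follows that $\|\rho-a^{d/2}\|^2\le CN^{-(2i+1)}$. By independence,
\[
\|y-f\|\le\|\rho-a^{d/2}\|\,\|h(\omega)\|+\|a^{d/2}\|\,\|\zeta-h(\omega)\|,
\]
which gives the claimed error.

By Lemma~\ref{lem:angular}(a), $\E[\psi(w)\mid v,b,\zeta]=\E[\psi(w)\mid b]$ when $\psi$ has degree less than $q$. By Lemma~\ref{lem:angular}(b), $\vartheta\zeta$ is independent of $(v,b)$, and so $b$ is independent of $(v,y)$. These two facts give \eqref{eq:hidden}.

Finally, $\|f\|^2=\frac12\|\rho\|^2\|h(\omega)\|^2$ lies between two positive constants, so we can rescale $f$ and $y$ to make $\|f\|=1/2$. We then replace $y$ by a function of $y$ that has finitely many values and is within $N^{-d}$ of it in $L^2$. This preserves \eqref{eq:hidden} and the error bound.
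\end{proof}

\subsection{From Hidden Moments to Hardness}

For $1\le j\le J$, define
\[
e_*=\begin{cases}2j-1&\text{if }j=J\text{ or }j\le(d+7)/10,\\(2j-1)/3&\text{otherwise.}\end{cases}
\]

\begin{thm}\label{thm:lower}
Let $d\ge3$, $1\le j\le J$, $k\ge1$ and $\gamma\in(0,1)$. Let $r$ be sufficiently large in terms of $d$, and $m$ sufficiently large in terms of $d,r,\gamma$. Consider an SQ algorithm that makes at most $\exp(m^{\gamma/(2d)})$ queries, of a tolerance $\tau$ with
\[
\tau^{-2}\le m^{d/2-j+1-\gamma},
\]
and outputs an arbitrary predictor $\hat f$. There are an admissible distribution with $\opt_r\le Cr^{-e_*}$ and valid answers to the queries for which $\|y-\hat f\|^2>1/25$ with probability at least $1/2$. In particular, the algorithm does not have ratio $c\,r^{e_*}$, even for $\epsilon=1/50$.
\end{thm}

\begin{proof}
We may take $k=1$, and set any further responses to zero. Let $N=\lfloor r/4\rfloor$ and $q=d-2j+2$, so that $e=2j-1=d-q+1$.

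\emph{Choice of $p$.} If $j=J$, then $q\in\{3,4\}$ and we take $p=q$. If $j\le(d+7)/10$, then $(q+1)/4\ge e$ and we again take $p=q$. Otherwise let $e'$ be the least odd integer with $e'\ge e/3$, and take $p=d+1-e'$. Then $e'\le\min\{e,(e+4)/3\}$. Using $d\ge e+2$, we get
\[
2p-q+1=d+2+e-2e'\ge4e/3 .
\]
In each case Proposition~\ref{prop:hidden} gives a pair $(f,y)$ with $\|y-f\|^2\le Cr^{-e_*}$. For large $r$ we have $\|y-f\|\le1/10$, and hence $\|y\|\le1$.

\emph{A family of distributions.} Write $x=(v,x')$ with $v\in\R^{2N}$. For a matrix $U$ with $2N$ orthonormal columns in $\R^{m-2N}$, let $\mathcal D_U$ be the law of $(x,y)$ obtained by setting $w=U^\T x'$. It is admissible. The map $f_U(x)=f(v,U^\T x')$ belongs to $\cH_r$, so $\opt_r\le Cr^{-e_*}$ under $\mathcal D_U$.

Let $\mathcal D_0$ have the same law of $(v,y)$, with $x'$ an independent standard Gaussian vector. Put $\Delta_U=d\mathcal D_U/d\mathcal D_0-1$, and take inner products in $L^2(\mathcal D_0)$. If $y$ has $\Lambda$ values, then
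\[
\|\Delta_U\|^2\le\sum_{y_0}\E\,\frac{\Pr(y=y_0\mid v,w)^2}{\Pr(y=y_0\mid v)}\le\Lambda,
\]
and $\Lambda$ does not depend on $m$. By \eqref{eq:hidden}, for fixed $(v,y)$ the Hermite expansion of $\Delta_U$ in $U^\T x'$ starts at degree $q$. In degree $t$, the coefficient tensors of $\Delta_U$ and $\Delta_{U'}$ are paired through $(U^\T U')^{\otimes t}$. Consequently
\begin{equation}\label{eq:corr}
|\langle\Delta_U,\Delta_{U'}\rangle|\le\Lambda\,\|U^\T U'\|_{\op}^q .
\end{equation}
For independent uniformly random $U$ and $U'$, each entry of $U^\T U'$ is sub-Gaussian with variance parameter $O(1/m)$. A union bound therefore yields a family $\mathcal U$ of at least $\exp(c_rm^{\gamma/q})$ matrices, where $c_r>0$ depends on $r$, such that $\|U^\T U'\|_{\op}^q\le m^{-q/2+\gamma/2}$ for distinct members.

\emph{Each query excludes few members.} We have $\tau^2\ge m^{-q/2+\gamma}$. Suppose that a query $\phi$ has $\langle\phi,\Delta_U\rangle>\tau$ for $M$ members of $\mathcal U$. Summing over these members and using \eqref{eq:corr},
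\[
M^2\tau^2\le\Lambda\big(M+M^2m^{-q/2+\gamma/2}\big).
\]
Thus $M\le2\Lambda m^{q/2}$ for large $m$. The same holds for $-\phi$.

Let the oracle answer with the expectation under $\mathcal D_0$ whenever this is valid. Fix the randomness of the algorithm. For all but $4\Lambda m^{q/2}\exp(m^{\gamma/(2d)})=o(|\mathcal U|)$ members of $\mathcal U$, the algorithm receives the same answers as under $\mathcal D_0$, and so returns the same $\hat f$.

Since $\E[f\mid v]=0$, we have $|\E f_Uf_{U'}|\le\|U^\T U'\|_{\op}\|f\|^2$. So $\|f_U-f_{U'}\|\ge0.7$ for distinct members when $m$ is large. If $\|y-\hat f\|\le1/5$ under $\mathcal D_U$, then $\|\hat f-f_U\|\le0.3$, and this can hold for at most one member. Averaging over the randomness of the algorithm, we find a member on which it succeeds with probability $o(1)$.
\end{proof}

Taking $j=J$ in Theorems~\ref{thm:upper} and~\ref{thm:lower} gives the matching ratios $r^{d-2}$ for odd $d$ and $r^{d-3}$ for even $d$. For $3\le d\le6$, every $j\ge1$ equals $1$ or $J$, so all the steps match.

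\begin{rem}\label{rem:lowdeg}
The same distributions satisfy the sample-wise low degree criterion for hardness \cite{BBHLS}. Let $U$ be uniformly random, and consider the likelihood ratio of $n$ samples from $\mathcal D_U$, averaged over $U$, against $n$ samples from $\mathcal D_0$. Project it onto the span of the functions of at most $t$ samples. By \eqref{eq:corr} and the sub-Gaussian moment bound, the squared norm of the projection is
\[
\sum_{i=0}^t\binom ni\,\E_{U,U'}\langle\Delta_U,\Delta_{U'}\rangle^i\le\sum_{i=0}^t\big(C_{r,d}\,n\,(t/m)^{q/2}\big)^i .
\]
This is $1+o(1)$ for $n\le m^{d/2-j+1-\gamma}$ and $t\le m^{\gamma/d}$.
\end{rem}

\section{Conclusions}

For Gaussian features, HORRR can be solved approximately for arbitrary responses, in polynomial time, from a number of samples that is nearly linear in $m$ and polynomial in $r^d$. The price is an approximation ratio of order $r^{d-2}$ for odd $d\ge3$ and $r^{d-3}$ for even $d\ge4$, and statistical query algorithms of comparable precision cannot pay less. The lower bound places no restriction on the output, so it cannot be avoided by increasing the fitted rank.

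Several questions remain. For $d\ge7$ and $(d+7)/10<j<J$, our exponents differ by a factor of three. The gap would close if the error in Lemma~\ref{lem:angular}(c), with $p=q$, could be made smaller than any power of $1/N$. Our guarantee concerns the expected loss rather than the training objective, and its proof uses both homogeneity and Gaussian features. We have not optimized the factor $r^{O(d)}$ or tested the algorithm numerically. It would be useful to know whether a Riemannian solver attains the same ratio when its search directions are supplemented by moments of the squared residual.

\appendix

\section{Estimating the Gram Matrix of the Unfoldings}

In this appendix we prove the sampling bound used in Lemma~\ref{lem:fit}. We use the following consequence of \cite[Theorem I]{Tr}. If $Y_1,\dots,Y_n$ are independent copies of a random $d_1\times d_2$ matrix $Y$, then
\begin{equation}\label{eq:tropp}
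\E\Big\|\frac1n\sum_iY_i-\E Y\Big\|_{\op}^2\le C\log^2(d_1+d_2)\Big(\frac{\|\E YY^\T\|_{\op}+\|\E Y^\T Y\|_{\op}}{n}+\frac{\E\max_i\|Y_i\|_{\op}^2}{n^2}\Big).
\end{equation}

\begin{lem}\label{lem:estimate}
Let $\kappa=\delta^{-2}\sqrt D$ and $n_0\ge\max\{m,D\}$. In any round of \textsc{Fit}, conditionally on the earlier samples,
\[
\E\|\hat A-T_V(z)T_V(z)^\T\|_{\op}^2\le C\kappa^4\Big(\frac m{n_0}+\frac{m^\ell}{n_0^2}\Big)\log^C(n_0k).
\]
\end{lem}

\begin{proof}
The matrix $\hat A$ is a sum over the blocks $t=1,\dots,\ell$, so we treat one block. Write $\lesssim$ for inequality up to a factor $C\log^C(n_0k)$. Let $Y=(H_t(w)\otimes\phi(v)\otimes z)_{(1)}$, so that $T_t=\E Y$. Since $|z|\le2\delta^{-2}$, \eqref{eq:hyper} gives $\|\phi\otimes z\|_\nu\le2\nu^d\kappa$.

Let $u$ be a unit vector, and let $B$ be a fixed matrix with at most $m$ rows and as many columns as $Y$. By Cauchy--Schwarz, $|u^\T YB^\T|$ is at most $|\phi\otimes z|$ times the norm of a vector of linear forms in $H_t(w)$, and this vector has $L^2$ norm at most $\|B\|_F$. Also $|u^\T Y|=|\phi\otimes z|\,|u^\T(H_t)_{(1)}|$. By H\"older's inequality and \eqref{eq:hyper}, for $\nu\ge2$,
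\begin{equation}\label{eq:rows}
\|u^\T YB^\T\|_\nu\le C\nu^{2d}\kappa\|B\|_F,\qquad\|u^\T Y\|_\nu\le C\nu^{2d}\kappa\,m^{(t-1)/2}.
\end{equation}
No independence between $z$ and $w$ is needed.

Let $\Delta$ and $\Delta'$ be the errors of the two empirical versions of $T_t$. We apply \eqref{eq:tropp} to $YB^\T$. The first bound in \eqref{eq:rows} shows that $\|\E[YB^\T BY^\T]\|_{\op}\lesssim\kappa^2\|B\|_F^2$. Applying it to a unit linear combination of the rows of $B$, and summing over the rows of $Y$, gives $\|\E[BY^\T YB^\T]\|_{\op}\lesssim\kappa^2m\|B\|_{\op}^2$. Taking $\nu$ of order $\log n_0$ gives $\E\max_i\|Y_iB^\T\|_F^2\lesssim\kappa^2m\|B\|_F^2$. As $n_0\ge m$,
\begin{equation}\label{eq:DB}
\E\|\Delta B^\T\|_{\op}^2\lesssim\kappa^2\big(\|B\|_F^2+m\|B\|_{\op}^2\big)/n_0 .
\end{equation}
Similarly, \eqref{eq:rows} gives $\|\E YY^\T\|_{\op}\lesssim\kappa^2m^{t-1}$, $\|\E Y^\T Y\|_{\op}\lesssim\kappa^2m$ and $\E\max_i\|Y_i\|_F^2\lesssim\kappa^2m^t$. Hence
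\[
\E\|\Delta'\|_{\op}^2\lesssim\kappa^2(m^{t-1}+m)/n_0,\qquad\E\|\Delta'\|_F^2\lesssim\kappa^2m^t/n_0 .
\]
The error of the block is the symmetric part of $\Delta T_t^\T+T_t\Delta'^\T+\Delta\Delta'^\T$. Since $\|T_t\|_F\le\|z\|\le2\kappa$, \eqref{eq:DB} bounds the mean square of each of the first two terms by $\kappa^4m/n_0$, up to the suppressed factor. For the last term, condition on the second batch and use \eqref{eq:DB} with $B=\Delta'$. This gives $\kappa^4(m^t+m^2)/n_0^2$. Since $\ell\ge\max\{t,2\}$, the lemma follows.
\end{proof}

\end{document}
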